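\documentclass[amsmath,amssymb,pre]{revtex4-2}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Sampling with flows in a dimension-free number of steps: \texorpdfstring{\\}{}A proof by Pythagoras' theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flow-based generative models turn a denoiser into a sampler. Ghio, Dandi, Krzakala and Zdeborov\'a proved that, if the velocity field is regular in space and in time, such a sampler reaches any prescribed accuracy in normalized Wasserstein distance after a number of steps that does not depend on the dimension. Their proof constructs the continuous-time flow, identifies its law by a uniqueness theorem for the continuity equation, and then bounds the error of the Euler method.

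We give a short proof that needs none of these steps. An Euler step is a conditional expectation, so the term it discards can be made orthogonal to the error already accumulated. The discarded terms then add in squares, and one induction gives the theorem with an explicit bound. The assumption of regularity in time disappears, and bounded support is relaxed to a bounded second moment.
\end{abstract}
\maketitle

\section{Introduction}

Generative models based on flows \cite{albergo,lipman,liu} produce a sample by moving Gaussian noise along a velocity field that is computed from a denoiser. For the high-dimensional measures of statistical physics, it is natural to measure accuracy per coordinate, as in \cite{elalaoui}, and to ask how many calls to the denoiser a given accuracy requires.

Ghio, Dandi, Krzakala and Zdeborov\'a \cite{ghio} studied where, in the phase diagrams of spin glasses and inference problems, denoising is tractable. Their passage from denoising to sampling rests on Theorem~3 in Appendix~E of \cite{ghio}; the two other theorems of that paper are recalled from the literature. It states that, with an exact and sufficiently regular denoiser, a number of Euler steps independent of the dimension $N$ brings $W_2/\sqrt N$ below any $\eta>0$. The proof uses a covariance formula to show that the flow is well defined, derives the continuity equation, invokes uniqueness of its solutions, and finally appeals to the classical error analysis of the Euler method.

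In this paper we compare the algorithm directly with the laws it is meant to follow. Our contributions are the following:
\begin{itemize}
\item We prove the theorem from a single Pythagorean inequality (Lemma~\ref{lem:pyth}). No differential equation, density or auxiliary process is needed. We take for granted only the basic properties of conditional expectation and the triangle inequality for $W_2$.
\item The hypotheses are weaker than in \cite{ghio}. We assume nothing on how the velocity varies in time, and the target needs only a second moment. The conclusion covers both the last iterate, which is analysed in \cite{ghio}, and the last denoised estimate, which their pseudocode returns.
\item In the appendices, which the main proof does not use, we show that the same recursion allows imperfect denoisers, and that it recovers the first-order rate of \cite{ghio} when regularity in time is assumed.
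\end{itemize}

\subsection{Further related works}

The closest idea is due to Heitz, Belcour and Chambon \cite{heitz}. They observed that the deterministic step is the mean of a random step that has exactly the right marginals, and argued that the two schemes have the same limit because many small random steps average out. Shaul, Singer, Gat and Lipman \cite{shaul} proved a version of this on vanishing time windows, for a velocity that is Lipschitz in space and time, and pointed out that it avoids the continuity equation. Both statements are limits at fixed dimension. Dolga, Dahake and Barber \cite{dolga} also compare a deterministic sampler with a chain that has exact marginals. Their target is a finite training set, and their proof has four parts and joins two noise regimes. We have seen only excerpts of it, and it may contain the same orthogonality step as ours.

We therefore claim no priority for the averaging mechanism. Indeed, for the linear schedule, iterating the coupling in Lemma~\ref{lem:pyth} would rebuild the random scheme of \cite{heitz}. What we add is the reduction of this mechanism to one inequality between laws, which yields the dimension-free theorem of \cite{ghio} for all of its targets and schedules. A similar cancellation explains the order $1/2$ of the upwind scheme in the work of Delarue, Lagouti\`ere and Vauchelet \cite{dl,dlv}. For stochastic samplers, Reeves and Pfister \cite{reeves} gave a discrete-time analysis by information-theoretic means.

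Other Wasserstein analyses of flow-based samplers \cite{benton,beyler,stephanovitch,vardanyan} start, as \cite{ghio} does, from the exact flow and the identification of its marginals. Those that treat discretization then estimate the variation of the velocity along that flow. Beyler and Bach \cite{beyler} do so from bounded support, with constants that grow with its radius, which is here of order $\sqrt N$. St\'ephanovitch \cite{stephanovitch} does so for weakly log-concave targets. Vardanyan and Dalalyan \cite{vardanyan} use a bound on the posterior covariance, for schemes that integrate the score exactly in time. These works obtain better rates in the step size than our Theorem~\ref{thm:main}, through regularity estimates that the theorem of \cite{ghio} turns out not to need.

\section{Sampling with flow-based models}

We keep the setting of \cite{ghio}. Let $P_0$ be a probability measure on $\R^N$ with finite second moment, possibly discrete. For independent $\bx_0\sim P_0$ and $\bz\sim\mathcal N({\bf 0},\mathbb I_N)$, the stochastic interpolant is
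\begin{equation}
\by(t)=\alpha(t)\bx_0+\beta(t)\bz\,,\qquad t\in[0,1]\,.
\end{equation}
The schedule $\alpha,\beta\in C^1([0,1])$ does not depend on $N$. The function $\alpha$ is non-increasing from $1$ to $0$, and $\beta$ is non-decreasing from $0$ to $1$, with $\beta(t)>0$ for $t>0$. We write $\gamma=\alpha/\beta$.

For $t>0$, the Bayes-optimal denoiser is the mean of the tilted measure,
\begin{equation}
\hat\bx(\by,t)=\frac{\int \bx\, e^{-|\by-\alpha(t)\bx|^2/2\beta(t)^2}\,P_0(d\bx)}{\int e^{-|\by-\alpha(t)\bx|^2/2\beta(t)^2}\,P_0(d\bx)}=\E[\bx_0\mid \by(t)=\by]\,,
\end{equation}
where $|\cdot|$ is the Euclidean norm. The velocity field is defined by
\begin{equation}\label{eq:b}
b(\by,t)=\E[\dot\by(t)\mid\by(t)=\by]=\frac{\dot\beta(t)}{\beta(t)}\,\by+\beta(t)\dot\gamma(t)\,\hat\bx(\by,t)\,,
\end{equation}
where the second form comes from substituting $\bz=(\by(t)-\alpha(t)\bx_0)/\beta(t)$.

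Algorithm~\ref{algo} follows $b$ backwards in time. As in Appendix~E of \cite{ghio}, it stops at a small time $\epsilon>0$, chosen according to the desired accuracy. We write $K$ for the number of steps, called $N_{\rm steps}$ there.

\begin{algorithm}[H]
\caption{Flow-based sampler with early stopping}\label{algo}
\begin{algorithmic}
\State \textbf{Input:} the denoiser $\hat\bx$, a stopping time $\epsilon\in(0,1)$, a number of steps $K$
\State Set $\delta=(1-\epsilon)/K$ and $t_k=1-k\delta$, and draw $\bY_0\sim\mathcal N({\bf 0},\mathbb I_N)$
\For{$k=0,\dots,K-1$}
\State $\bY_{k+1}=\bY_k-\delta\, b(\bY_k,t_k)$
\EndFor
\State \textbf{Return} the last iterate $\bY_K$, or the last denoised estimate $\hat\bx(\bY_{K-1},t_{K-1})$
\end{algorithmic}
\end{algorithm}

\section{Analysis of Algorithm~\ref{algo}}

For square-integrable random vectors in $\R^N$ we use the normalized quantities
\begin{equation}
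\norm{\bU}=\Big(\frac1N\,\E|\bU|^2\Big)^{1/2}\,,\qquad
W(\bU,\bV)=\frac1{\sqrt N}\,W_2\big({\rm Law}(\bU),{\rm Law}(\bV)\big)\,.
\end{equation}
Thus $W(\bU,\bV)$ is the infimum of $\norm{\bU-\bV}$ over all couplings of the two laws. It satisfies the triangle inequality \cite[Chapter~6]{villani}.

\subsection{Conditional expectations and Wasserstein distance}

The following lemma measures the cost of replacing a random step $\bU\to\bV$ by its mean, when the starting point is only approximately distributed as $\bU$.

\begin{lemma}\label{lem:pyth}
Let $(\bU,\bV)$ be square-integrable, with $\E[\bV\mid\bU]=T(\bU)$ for a $\lambda$-Lipschitz map $T:\R^N\to\R^N$. Then, for every square-integrable $\bY$,
\begin{equation}
W(T(\bY),\bV)^2\le\lambda^2\,W(\bY,\bU)^2+\norm{\bV-T(\bU)}^2\,.
\end{equation}
\end{lemma}

\begin{proof}
Take any coupling of $\bY$ and $\bU$. Given this pair, draw $\bV$ from its conditional law given $\bU$. Then $\bV-T(\bU)$ has mean zero given $(\bY,\bU)$, so it is orthogonal to $T(\bU)-T(\bY)$. Hence
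\begin{equation*}
\norm{\bV-T(\bY)}^2=\norm{T(\bU)-T(\bY)}^2+\norm{\bV-T(\bU)}^2\le\lambda^2\norm{\bU-\bY}^2+\norm{\bV-T(\bU)}^2\,.
\end{equation*}
The last term does not depend on the coupling, and taking the infimum gives the claim.
\end{proof}

\subsection{Sampling guarantees}

We make two assumptions, with constants independent of $N$.

\begin{assumption}\label{as:moment}
The target satisfies $\E|\bx_0|^2\le R^2N$.
\end{assumption}

\begin{assumption}\label{as:lip}
For each $\epsilon\in(0,1)$ there is $L=L(\epsilon)$ such that $b(\cdot,t)$ is $L$-Lipschitz for all $t\in(\epsilon,1]$.
\end{assumption}

The proof in \cite{ghio} uses three assumptions. The first is that $|\bx_0|\le R\sqrt N$ almost surely, which implies Assumption~\ref{as:moment}. The second is Assumption~\ref{as:lip}, written as a bound on the Jacobian for $t\in(\epsilon,1)$. Including $t=1$ costs nothing, since $b(\cdot,1)$ is affine with slope $\dot\beta(1)$. The third is $|\partial_tb|\le M\sqrt N$, which we drop.

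Our bound involves the speed of the schedule and its modulus of continuity,
\begin{equation}
A=\max_{t}\big(R|\dot\alpha(t)|+|\dot\beta(t)|\big)\,,\qquad
\omega(\delta)=\max_{|s-t|\le\delta}\big(R|\dot\alpha(s)-\dot\alpha(t)|+|\dot\beta(s)-\dot\beta(t)|\big)\,.
\end{equation}
Neither depends on $N$, and $\omega(\delta)\to0$ as $\delta\to0$. Since $\norm{\bx_0}\le R$ and $\norm{\bz}=1$, we have
\begin{equation}\label{eq:taylor}
\norm{\dot\by(t)}\le A\,,\qquad
\norm{\by(t)-\bx_0}\le At\,,\qquad
\norm{\by(t)-\delta\dot\by(t)-\by(t-\delta)}\le\delta\,\omega(\delta)\,.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:moment} and~\ref{as:lip}, the iterates of Algorithm~\ref{algo} satisfy
\begin{equation}\label{eq:main}
W(\bY_k,\by(t_k))\le e^{L}\big(A\sqrt\delta+\omega(\delta)\big)\,,\qquad 0\le k\le K\,.
\end{equation}
Consequently, for every $\eta>0$ there are $\epsilon$ and $K_0$, independent of $N$, such that for all $K\ge K_0$ the law $P_{{\rm alg},K}$ of either output obeys
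\begin{equation}\label{eq:goal}
\frac1{\sqrt N}\,W_2(P_{{\rm alg},K},P_0)<\eta\,.
\end{equation}
\end{theorem}

\begin{proof}
Put $d_k=W(\bY_k,\by(t_k))$, $\lambda=1+L\delta$ and $\omega=\omega(\delta)$. For $k<K$, we apply Lemma~\ref{lem:pyth} with
\begin{equation}\label{eq:choice}
\bU=\by(t_k)\,,\qquad \bV=\by(t_k)-\delta\,\dot\by(t_k)\,,\qquad T(\by)=\by-\delta\,b(\by,t_k)\,.
\end{equation}
The map $T$ is $\lambda$-Lipschitz and sends $\bY_k$ to $\bY_{k+1}$, and $\E[\bV\mid\bU]=T(\bU)$ by the definition of $b$. The conditional mean minimizes the mean-square error, so $\norm{\bV-T(\bU)}\le\norm{\bV-\bU}\le A\delta$. Also $\norm{\bV-\by(t_{k+1})}\le\delta\omega$ by Eq.~(\ref{eq:taylor}). The lemma and the triangle inequality therefore give
\begin{equation}\label{eq:rec}
d_{k+1}\le\sqrt{\lambda^2d_k^2+A^2\delta^2}+\delta\omega\,.
\end{equation}
As $d_0=0$, it follows by induction that
\begin{equation}\label{eq:ind}
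d_k\le\lambda^k\delta\,\big(A\sqrt k+k\omega\big)\,.
\end{equation}
The inductive step uses $\lambda\ge1$ and $\sqrt{(A\sqrt k+k\omega)^2+A^2}\le A\sqrt{k+1}+k\omega$, which is the triangle inequality in $\R^2$. Since $k\delta\le1$, this proves Eq.~(\ref{eq:main}).

Now fix $\epsilon$ with $A\epsilon<\eta$. By Eq.~(\ref{eq:main}), $\max_kd_k\to0$ as $K\to\infty$, uniformly in $N$. As $W(\bY_K,\bx_0)\le d_K+A\epsilon$, we obtain Eq.~(\ref{eq:goal}) for the last iterate.

For the denoised estimate, choose $\epsilon$ so that in addition $\dot\gamma(\epsilon)\neq0$. This is possible because $\gamma(t)\to\infty$ as $t\to0$. Solving Eq.~(\ref{eq:b}) for $\hat\bx$ shows that, for $t=t_{K-1}=\epsilon+\delta$ and $K$ large, $\hat\bx(\cdot,t)$ is $\Lambda$-Lipschitz with $\Lambda$ independent of $N$ and $K$. The conditional mean estimates $\bx_0$ at least as well as $\by(t)$ does, so
\begin{equation*}
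W\big(\hat\bx(\bY_{K-1},t),\bx_0\big)\le\Lambda d_{K-1}+\norm{\hat\bx(\by(t),t)-\bx_0}\le\Lambda d_{K-1}+A(\epsilon+\delta)\,.
\end{equation*}
This is again below $\eta$ for $K$ large, uniformly in $N$.
\end{proof}

For example, the schedule $\alpha(t)=1-t$, $\beta(t)=t$ has $A=R+1$ and $\omega=0$, and the bound reads
\begin{equation}
\frac1{\sqrt N}\,W_2\big({\rm Law}(\bY_K),P_0\big)\le(R+1)\Big(\epsilon+\frac{e^{L(\epsilon)}}{\sqrt K}\Big)\,.
\end{equation}

\textbf{Remark:} Dropping the third assumption of \cite{ghio} also removes a difficulty in its formulation. If $P_0$ has bounded support, the second term in Eq.~(\ref{eq:b}) is bounded in $\by$. A bound on $\partial_tb$ that is uniform over all $\by\in\R^N$ then forces $\dot\beta/\beta$ to be constant on $(\epsilon,1)$, which excludes $\beta(t)=t$. That assumption must therefore be localized, or given a growth factor as in Appendix~\ref{app:rate}. Theorem~\ref{thm:main} needs no such adjustment.

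\section*{Conclusion}

Each step of the sampler discards a fluctuation of size $\delta$, and there are about $1/\delta$ steps. Adding these errors by the triangle inequality gives a bound of order one. Adding them in squares gives $\sqrt\delta$, and this is enough for a dimension-free guarantee. As in \cite{ghio}, the guarantee is conditional on a dimension-free Lipschitz bound. Establishing such a bound for a given spin glass, and computing its denoiser efficiently, are separate questions that we have not addressed.

\appendix
\section*{Appendices}

\section{Imperfect denoisers}\label{app:approx}

An approximate denoiser, such as one given by message passing, defines through Eq.~(\ref{eq:b}) an approximate velocity $\tilde b$. Following \cite{benton,beyler}, we measure its error under the law of the interpolant and place the Lipschitz condition on $\tilde b$. No regularity of the exact field $b$ is then required.

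\begin{proposition}
Let Assumption~\ref{as:moment} hold, and run Algorithm~\ref{algo} with $\tilde b$ in place of $b$. Suppose that, for each $k<K$, the map $\tilde b(\cdot,t_k)$ is $L$-Lipschitz and $\norm{\tilde b(\by(t_k),t_k)-b(\by(t_k),t_k)}\le\kappa$. Then
\begin{equation}
W(\bY_K,\bx_0)\le A\epsilon+e^L\big(A\sqrt\delta+\omega(\delta)+\kappa\big)\,.
\end{equation}
\end{proposition}

\begin{proof}
With $\bU,\bV,T$ as in Eq.~(\ref{eq:choice}), set $\widetilde T(\by)=\by-\delta\,\tilde b(\by,t_k)$ and $\widetilde\bV=\bV+\widetilde T(\bU)-T(\bU)$. Then
\begin{equation*}
\E[\widetilde\bV\mid\bU]=\widetilde T(\bU)\,,\qquad
\norm{\widetilde\bV-\widetilde T(\bU)}=\norm{\bV-T(\bU)}\le A\delta\,,\qquad
\norm{\widetilde\bV-\by(t_{k+1})}\le\delta\big(\omega(\delta)+\kappa\big)\,.
\end{equation*}
Lemma~\ref{lem:pyth}, applied to $(\bU,\widetilde\bV)$, gives Eq.~(\ref{eq:rec}), and hence Eq.~(\ref{eq:ind}), with $\omega+\kappa$ in place of $\omega$. It remains to add $\norm{\by(\epsilon)-\bx_0}\le A\epsilon$.
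\end{proof}

\section{First-order rate under regularity in time}\label{app:rate}

Theorem~3 of \cite{ghio} states no rate, but its proof gives a discretization error of order $\delta$. We recover this rate under a weaker form of their third assumption, still without introducing the flow.

\begin{proposition}
In addition to Assumptions~\ref{as:moment} and~\ref{as:lip}, suppose that
\begin{equation}
|b(\by,t)-b(\by,s)|\le M\big(\sqrt N+|\by|\big)\,|t-s|\qquad\text{for all }\by\in\R^N\text{ and }s,t\in(\epsilon,1]\,.
\end{equation}
Then $W(\bY_K,\by(\epsilon))\le C\delta$, where $C$ depends only on $A$, $L$, $M$ and $R$.
\end{proposition}

\begin{proof}
Since $\omega\le2A$, Eq.~(\ref{eq:main}) gives $W(\bY_k,\by(t_k))\le B$ with $B=3Ae^L$. We have $\norm{\by(t)}\le R+1$ and, by Jensen's inequality, $\norm{b(\by(t),t)}\le A$. Hence, for $k<K$,
\begin{equation*}
\norm{\bY_k}\le R+1+B\,,\qquad \norm{b(\bY_k,t_k)}\le A+LB\,.
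\end{equation*}
Divide each step into $n$ parts of length $h=\delta/n$, let $s_j=1-jh$, and interpolate the iterates linearly:
\begin{equation*}
\bZ_j=\bY_k-(j-kn)\,h\,b(\bY_k,t_k)\,,\qquad kn\le j\le(k+1)n\,.
\end{equation*}
For $kn\le j<(k+1)n$ we have $\bZ_{j+1}=\bZ_j-h\,b(\bZ_j,s_j)+h\,{\bf r}_j$, where ${\bf r}_j=b(\bZ_j,s_j)-b(\bY_k,t_k)$ satisfies
\begin{equation*}
\norm{{\bf r}_j}\le L\norm{\bZ_j-\bY_k}+M(1+\norm{\bY_k})\,\delta\le C'\delta\,,\qquad C'=L(A+LB)+M(R+2+B)\,.
\end{equation*}
Thus $\bZ_j$ follows Algorithm~\ref{algo} with step $h$, up to an error of norm at most $hC'\delta$ per step. By the triangle inequality, the distances $W(\bZ_j,\by(s_j))$ satisfy Eq.~(\ref{eq:rec}) with step $h$ and with $\omega(h)+C'\delta$ in place of $\omega$. Since $\bZ_{Kn}=\bY_K$, the same induction gives
\begin{equation*}
W(\bY_K,\by(\epsilon))\le e^L\big(A\sqrt h+\omega(h)+C'\delta\big)\,.
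\end{equation*}
Letting $n\to\infty$ proves the claim with $C=e^LC'$.
\end{proof}

\end{document}
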